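# A short proof of sure screening for label-shift robust federated feature screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated feature screening discards irrelevant features from data that are spread over clients and cannot be pooled. Qin, Li, Li, Sun, Wang and Xu (2025) proposed such a method, LR-FFS, for clients with different class proportions, and their main theorem is its sure screening property. Their proof bounds the numerator and denominator of a ratio separately and then controls the quotient. This paper gives a shorter proof. Each one-sided deviation of the ratio becomes a sign condition on a single statistic, and one exponential moment bounds its probability. No concentration theorem is needed. Under the same conditions, the exponent improves from $N^{1-2\kappa-4\xi}$ to $N^{1-2\kappa-\xi}$, where $N$ is the sample size, $N^{-\kappa}$ is the order of the signal, and the number of classes is $O(N^\xi)$. We also make explicit the population utility used in the original proof and determine when the pooled utility can replace it.

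## 1. Introduction

Classification problems with very many features are usually preceded by a screening step, which keeps the features whose estimated *utility* exceeds a threshold. The basic guarantee is the *sure screening property* of Fan and Lv (2008): with high probability, no relevant feature is lost. LR-FFS (Qin et al., 2025) builds its utility from Mann–Whitney comparisons made within each client. A proof of sure screening for it faces three difficulties:

1. **Dependent comparisons.** Each observation takes part in many pairs.
2. **A random denominator.** The number of usable pairs depends on the labels. It is small for a rare class and may be zero.
3. **Label shift.** Class proportions differ between clients, and a client may lack some classes altogether.

For data on one machine, Cui et al. (2015) and Xie et al. (2020) established sure screening for model-free utilities with a growing number of classes. For distributed data, Li et al. (2020) wrote a utility as a function of several components, estimated each by a U-statistic, and transferred the component error bounds to the function. Li and Xu (2024) developed this approach for a rank utility.

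Qin et al. (2025) follow the same plan, and theirs is the only earlier proof of their theorem that we know of. They introduce an auxiliary class proportion through a quadratic equation (Difficulty 3). They bound the tails of the numerator and of the denominator by Hoeffding's permutation argument and Hoeffding's lemma (Difficulty 1). Finally they split on whether the denominator is small, expand the error of the quotient, and add three tail bounds (Difficulty 2).

We clear the denominator before making any estimate. The tools are classical. Replacing a ratio $U/V$ by the linear form $U-aV$ is the device of Fieller (1954). Averaging over disjoint pairs is due to Hoeffding (1963, Section 5), and this step is shared with the original proof. Keeping the second moment in an exponential bound goes back to Bernstein. Related one-sample results include the bound of Agarwal et al. (2004) for the empirical area under the ROC curve (AUC) given the labels, and the class-imbalance bounds of Ushio et al. (2026) for a soft-label AUC estimator.

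The paper makes three contributions. First, it proves the theorem from one chain of inequalities and a union bound. The auxiliary proportion, Hoeffding's lemma, the separate component bounds, the small-denominator event and the quotient expansion are all unnecessary. Second, the same calculation gives a better exponent. Third, it clarifies which population utility the theorem concerns when there are more than two classes.

Section 2 recalls the method and Section 3 states the results. Section 4 works through an example, and Section 5 concludes. Appendix A contains the complete proof of the main theorem. Appendix B contains complements that this proof does not use.

## 2. Methodology

The setting and the estimator in this section are those of Qin et al. (2025).

### 2.1 Background and notations

The response $Y$ takes values $y_1,\dots,y_R$, and $\boldsymbol X=(X_1,\dots,X_p)^T$ is the feature vector. The set $\mathcal A$ indexes the features on which the conditional law of $Y$ depends. Its size is $s$ and its complement is $\mathcal I$.

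There are $m$ independent clients. Client $l$ holds $n_l\ge2$ independent observations $Z_i^l=(\boldsymbol X_i^l,Y_i^l)$ from a law $P_l$. The full dataset is $\mathcal D$, and $N=\sum_l n_l$. All clients share the law of $\boldsymbol X$ given $Y$, while the proportions $\pi_r^l=P_l(Y=y_r)$ may vary. Put

$$
\pi_r=\frac1N\sum_l n_l\pi_r^l,\qquad h_l=\lfloor n_l/2\rfloor,\qquad H=\sum_l h_l,\qquad M_r=\sum_l h_l\,\pi_r^l(1-\pi_r^l).
$$

For a function $g$ of two observations, $\mathbb E_l g$ denotes its mean at two independent draws from $P_l$.

### 2.2 LR-FFS utility

LR-FFS is based on the probability that feature $j$ is smaller in an observation from outside class $r$ than in one from class $r$. On a client with $\pi_r^l<1$, this probability is

$$
\gamma_{j,r}^l=\sum_{k\ne r}\frac{\pi_k^l}{1-\pi_r^l}\,P\big(X_j^{(k)}<X_j^{(r)}\big), \tag{1}
$$

where the $X_j^{(k)}$ are independent and $X_j^{(k)}$ has the law of $X_j$ given $Y=y_k$. The federated parameter and the utility are

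$$
\gamma_{j,r}=\frac1{M_r}\sum_l h_l\,\pi_r^l(1-\pi_r^l)\,\gamma_{j,r}^l,\qquad \omega_j=\max_r\big|\gamma_{j,r}-\tfrac12\big|, \tag{2}
$$

with terms of weight zero omitted. Condition (C1) below ensures that $M_r>0$.

### 2.3 Federated feature screening

For a function $g$ of two observations, define the linear statistic

$$
S(g)=\sum_{l=1}^m\frac{h_l}{n_l(n_l-1)}\sum_{i\ne i'}g(Z_i^l,Z_{i'}^l),\qquad\text{so that}\qquad \mathbb E S(g)=\sum_l h_l\,\mathbb E_l g .
$$

For $z=(\boldsymbol x,y)$ and $z'=(\boldsymbol x',y')$, let

$$
v_r(z,z')=I(y\ne y_r,\ y'=y_r),\qquad u_{j,r}(z,z')=v_r(z,z')\,I(x_j<x_j').
$$

Given a threshold $\delta>0$, the procedure of Qin et al. (2025, Algorithm 1) computes

$$
\bar\gamma_{j,r}=\frac{S(u_{j,r})}{S(v_r)},\qquad \bar\omega_j=\max_r\big|\bar\gamma_{j,r}-\tfrac12\big|,\qquad \hat{\mathcal A}=\{j:\bar\omega_j>\delta\}.
$$

If $S(v_r)=0$, then $S(u_{j,r})=0$ too, and we set $\bar\gamma_{j,r}=1/2$. Thus $\bar\gamma_{j,r}\in[0,1]$ always. By (1) and (2),

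$$
\mathbb E S(v_r)=M_r,\qquad \mathbb E S(u_{j,r})=\gamma_{j,r}M_r. \tag{3}
$$

**Remark 1.** Qin et al. write $\gamma_{j,r}=\mathbb E_{Y=y_r}(F_{Y\ne y_r}(X_j))$ and treat it as a target common to all clients. Their proof rests on (3), which is their identity $\mathbb E(\bar U_{j,r})=U_{j,r}^*$. Definition (2) is the only value satisfying that identity, and it equals the common target whenever there is one. We do not assume that the values (1) agree across clients.

## 3. Theoretical Properties

Measure the label shift in class $r$ by

$$
\vartheta_r=\frac{M_r}{H\,\pi_r(1-\pi_r)}.
$$

This is the $\vartheta_r$ of Qin et al., since their auxiliary proportion is defined by $\pi_r^*(1-\pi_r^*)=M_r/H$. Fix $c>0$ and $0\le\kappa<\eta<1/2$. Their conditions are as follows.

- **(C1)** For positive constants $b_1,b_2,b_3$, every class satisfies $b_1/R\le\pi_r\le1-b_2/R$ and $\vartheta_r\ge b_3$.
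- **(C2)** $\min_{j\in\mathcal A}\omega_j\ge2cN^{-\kappa}$.
- **(C3)** $R\le CN^\xi$ for constants $C,\xi>0$ with $\kappa+2\xi<1/2$.
- **(C4)** $\min_{j\in\mathcal A}\omega_j-\max_{j\in\mathcal I}\omega_j\ge2cN^{-\eta}$.

Write $b=b_3\min(b_1,b_2)/24$. Everything follows from one finite-sample inequality.

**Proposition 1.** *If $M_r>0$, then for every $j$ and every $\varepsilon>0$,*

$$
P\big(|\bar\gamma_{j,r}-\gamma_{j,r}|\ge\varepsilon\big)\le2\exp(-M_r\varepsilon^2/4).
$$

So $M_r$ acts as the effective sample size for class $r$. The number of clients, their sizes and their missing classes affect the bound only through $M_r$.

**Theorem 2 (Sure screening property for LR-FFS).** *Assume (C1) and (C3). For every $c_3>0$, with $c_4=bc_3^2/C$,*

$$
P\Big(\max_{1\le j\le p}|\bar\omega_j-\omega_j|\ge c_3N^{-\kappa}\Big)\le2pR\exp\big(-c_4N^{1-2\kappa-\xi}\big). \tag{4}
$$

*If (C2) also holds and $\delta\le cN^{-\kappa}$, then, with $c_5=bc^2/C$,*

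$$
P\big(\mathcal A\subset\hat{\mathcal A}\big)\ge1-2sR\exp\big(-c_5N^{1-2\kappa-\xi}\big). \tag{5}
$$

The theorem of Qin et al. takes $\delta=cN^{-\eta}$ and states (4) and (5) with the factor $6$ in place of $2$ and with $4\xi$ in place of $\xi$. It therefore follows from Theorem 2. They point out that their exponent differs from the order $N^{1-2\kappa-\xi}$ obtained on one machine by Cui et al. (2015) and Xie et al. (2020). Theorem 2 removes that difference.

**Theorem 3 (Ranking consistency property for LR-FFS).** *Under (C1), (C3) and (C4),*

$$
P\Big(\min_{j\in\mathcal A}\bar\omega_j>\max_{j\in\mathcal I}\bar\omega_j\Big)\ge1-2pR\exp\big(-c_5N^{1-2\eta-\xi}\big).
$$

One might instead read $F_{Y\ne y_r}$ as referring to the pooled population. Let $\gamma_{j,r}^\circ$ be (1) with the pooled proportions $\pi_k$ in place of the $\pi_k^l$, and put

$$
\omega_j^\circ=\max_r|\gamma_{j,r}^\circ-\tfrac12|,\qquad \Delta=\max_j|\omega_j^\circ-\omega_j|.
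$$

**Proposition 4.** *Consider a sequence of models, indexed by $N$, that satisfies (C1) and (C3).*

1. *If the values (1) do not depend on $l$, then $\Delta=0$. This holds when $R=2$.*
2. *If $\Delta=o(N^{-\kappa})$, then Theorem 2 holds with $\omega_j^\circ$ in place of $\omega_j$ in (4) and (C2), for some positive $c_4$ and $c_5$.*
3. *Conversely, suppose that $\log p=o(N^{1-2\kappa-4\xi})$ and that the original form of (4) holds for $\omega_j^\circ$ and every $c_3>0$. Then $\Delta=o(N^{-\kappa})$.*

In this range of dimensions, our argument thus gives the pooled deviation bound in every case where that bound is true.

## 4. Numerical Illustration

The following exact calculation shows that (C1)–(C3) alone do not permit the pooled reading.

**Example 1.** Take $R=4$ and two clients of size $N/2$, with $N$ divisible by $4$. The first client sees classes 1 and 2 with equal probability, and the second sees classes 3 and 4 with equal probability. Let $X_1$ be uniform on $(0,1)$ in classes 1 and 2, and uniform on $(1,2)$ in classes 3 and 4. The remaining features are jointly independent of $(X_1,Y)$, so $\mathcal A=\{1\}$.

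Here $\pi_r=1/4$, $M_r=N/16$ and $\vartheta_r=2/3$. Each $\gamma_{1,r}^\circ$ equals $1/6$ or $5/6$, so $\omega_1^\circ=1/3$. Conditions (C1), (C3) and the pooled form of (C2) hold with $\kappa=0$ and $c=1/6$.

However, $X_1$ is independent of $Y$ within each client, so $\gamma_{1,r}=1/2$ for every $r$. With $\delta=cN^{-\eta}$, Proposition 1 gives

$$
P(1\in\hat{\mathcal A})\le8\exp\big(-c^2N^{1-2\eta}/64\big)\longrightarrow0 .
$$

The relevant feature is lost because it only separates classes that never meet on a client. The utility (2) reflects this, since $\omega_1=0$.

## 5. Conclusion and Discussions

Sure screening for LR-FFS needs no separate control of the estimator's numerator or denominator. Once the denominator is cleared, the resulting kernel vanishes on every pair that is not a comparison with class $r$. Its total mean is $-\varepsilon M_r$ and its total second moment is at most $M_r$. These two facts give both the short proof and the improved dependence on the number of classes.

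We have not revisited the general family of utilities or the permutation-based false discovery rate procedure of Qin et al. (2025).

## Appendix A. Proofs of Proposition 1 and the theorems

**Proof of Proposition 1.** Fix $j$ and $r$ and drop them from the notation. Fix a sign $\sigma\in\{+1,-1\}$ and put $a=\gamma+\sigma\varepsilon$. It suffices to show that the event $B=\{\sigma(\bar\gamma-a)\ge0\}$ has probability at most $\exp(-M\varepsilon^2/4)$. Since $\gamma,\bar\gamma\in[0,1]$, this event is empty unless $a\in[0,1]$. So assume $a\in[0,1]$, which also gives $\varepsilon\le1$.

Let $g=\sigma(u-av)$. Then $S(g)=\sigma(\bar\gamma-a)S(v)$, including when $S(v)=0$, so $S(g)\ge0$ on $B$. By the definition of $u$ and by (3),

$$
|g|\le v\le1,\qquad \sum_l h_l\,\mathbb E_l g=-\varepsilon M,\qquad \sum_l h_l\,\mathbb E_l v=M .
$$

Let each client shuffle its sample uniformly at random, independently of everything else, and form $h_l$ disjoint ordered pairs from consecutive positions. Let $T$ be the sum of $g$ over the pairs of all clients. A given ordered pair on client $l$ is formed with probability $h_l/\{n_l(n_l-1)\}$, so $S(g)=\mathbb E(T\mid\mathcal D)$. A shuffled IID sample is still IID and the pairs are disjoint, so the terms of $T$ are independent. Hence, for $t=\varepsilon/2$,

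$$
P(B)\le\mathbb E e^{tS(g)}\le\mathbb E e^{tT}=\prod_l\big(\mathbb E_l e^{tg}\big)^{h_l}\le\exp\Big\{\sum_l h_l\,\mathbb E_l(tg+t^2v)\Big\}=e^{-M\varepsilon^2/4}.
$$

The first inequality is Markov's and the second is Jensen's. The third uses $e^x\le1+x+x^2$ for $|x|\le1$, then $g^2\le v$, then $1+x\le e^x$. ∎

**Proof of Theorem 2.** We have $h_l\ge n_l/3$, and $x(1-x)\ge\frac12\min(x,1-x)$ on $[0,1]$. So (C1) gives

$$
M_r=H\vartheta_r\pi_r(1-\pi_r)\ge4bN/R .
$$

Also $|\bar\omega_j-\omega_j|\le\max_r|\bar\gamma_{j,r}-\gamma_{j,r}|$. Proposition 1, a union bound and (C3) yield, for every set $J$ of features and every $\varepsilon>0$,

$$
P\big(|\bar\omega_j-\omega_j|\ge\varepsilon\text{ for some }j\in J\big)\le2|J|R\exp\big(-bN^{1-\xi}\varepsilon^2/C\big). \tag{6}
$$

Taking $J=\{1,\dots,p\}$ and $\varepsilon=c_3N^{-\kappa}$ proves (4). Next take $J=\mathcal A$ and $\varepsilon=cN^{-\kappa}$. Outside the event in (6), condition (C2) gives $\bar\omega_j>cN^{-\kappa}\ge\delta$ for all $j\in\mathcal A$. This proves (5). ∎

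**Proof of Theorem 3.** Apply (6) to all features with $\varepsilon=cN^{-\eta}$. Errors smaller than $\varepsilon$ cannot close the gap of $2\varepsilon$ in (C4). ∎

## Appendix B. Additional results

**Proof of Proposition 4.**

*Part 1.* Both $\gamma_{j,r}$ and $\gamma_{j,r}^\circ$ are weighted averages of the values (1). The weights for the latter are proportional to $n_l(1-\pi_r^l)$. When $R=2$, the sum in (1) has a single term, with coefficient one.

*Part 2.* For all large $N$ we have $\Delta\le\frac12\min(c,c_3)N^{-\kappa}$. Apply (6) with $\varepsilon=c_3N^{-\kappa}/2$ for (4), and with $\varepsilon=cN^{-\kappa}/2$ for (5), and use the triangle inequality. To cover the finitely many remaining $N$, decrease $c_4$ and $c_5$ until the bounds are trivial there.

*Part 3.* Fix $c_3>0$. The assumed bound and (4) both tend to zero. So for large $N$, with positive probability, every $\bar\omega_j$ lies within $c_3N^{-\kappa}$ of both $\omega_j$ and $\omega_j^\circ$. Since $\Delta$ is deterministic, $\Delta\le2c_3N^{-\kappa}$ for such $N$. As $c_3$ was arbitrary, the claim follows. ∎

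**Remark 2.** If only the original exponent is wanted, the random pairing can also be dropped by quoting McDiarmid (1989). His inequality states that if a function $f$ of independent variables changes by at most $d_i$ when its $i$-th argument changes, then $P(f-\mathbb Ef\ge x)\le\exp(-2x^2/\sum_i d_i^2)$ for $x>0$.

With $g$ as in Appendix A, the sum $g(z,z')+g(z',z)$ takes values in $\{0,-\sigma a,\sigma(1-a)\}$, a set of diameter one. Changing one observation on client $l$ therefore changes $S(g)$ by at most $h_l/n_l\le1/2$. Since $\mathbb ES(g)=-\varepsilon M$, we get $P(B)\le\exp(-8M^2\varepsilon^2/N)$. The proof of Theorem 2 then gives the exponent $N^{1-2\kappa-2\xi}$, which is enough for the theorem of Qin et al.
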